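# On the Monotone Exceed-Average Phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shannon's formula gives the information rate of a Gaussian channel that is observed forever. Zhu, Zhang, Wan and Dai proved that the rate $C(T)$ in a window of length $T$ is larger, for an exponentially correlated Gaussian signal of small power in white noise. In this paper, we study the stronger property that $C(T)$ decreases with $T$, in regular stationary Gaussian noise. We first show that, in white noise or finite-power Markov noise, $C(T)$ is strictly decreasing for every stationary finite-power signal with finite information, Gaussian or not. For Gaussian signals with a spectral density, the limit is Shannon's formula. Then we prove a converse. If the noise spectrum satisfies $\log^+(1/S_N(\omega))=o(\log^2|\omega|)$ and $C(T)$ is nonincreasing for every Gaussian signal, then the noise is Markov. Finally, we show that this condition is sharp: the converse fails with $\beta\log^2|\omega|$ in place of $o(\log^2|\omega|)$, for every $\beta>0$.

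## I. Introduction

The Shannon–Hartley theorem [1] describes communication over an unlimited time span. For a Gaussian signal and a Gaussian noise with power spectral densities (PSDs) $S_X$ and $S_N$, the corresponding rate is

$$C_{\rm av}=\frac1{4\pi}\int_{\mathbb R}\log\Big(1+\frac{S_X(\omega)}{S_N(\omega)}\Big)d\omega. \tag{1}$$

A real receiver sees only a window of length $T$. It collects mutual information $I(T)$, at the rate $C(T)=I(T)/T$. Zhu, Zhang, Wan and Dai [2] call the inequality $C(T)>C_{\rm av}$ the exceed-average phenomenon. Their main theorem proves it for the autocorrelation $Pe^{-\alpha|\tau|}$ in additive white Gaussian noise (AWGN), when $P$ is below a threshold depending on $T$. Their companion paper [3] allows any $P$ in the limit $T\to0$. They leave general autocorrelations open, and expect $C(T)$ to come down to $C_{\rm av}$ as $T$ grows.

Parts of this picture are classical. Determinant formulas for $I(T)$ go back to Gelfand and Yaglom [4], and are developed for random fields in [5]. In AWGN, concavity of $I(T)$ follows from Duncan's filtering identity [6]. The limit $C(\infty)=C_{\rm av}$ is known for AWGN and for rational spectra [7], [8], while [9] records the general case as a conjecture. To our knowledge, it has not been determined which noises make the rate decrease for every signal.

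In this paper, we answer this question under a sharp condition on the decay of the noise spectrum. We call

$$C(T)>C(T')>C(\infty)\qquad\text{for all }0<T<T' \tag{2}$$

the *monotone exceed-average phenomenon*. The contributions are the following.

- We prove (2) in AWGN and in finite-power Markov noise, for every stationary finite-power signal with finite information. For Gaussian signals with a PSD, we also prove $C(\infty)=C_{\rm av}$. This contains the main theorem of [2], without its restrictions on power and autocorrelation.
- Our main result is the converse. Concavity of $I(T)$ for all signals characterizes Markov noise among all regular Gaussian noises. If $\log^+(1/S_N)=o(\log^2|\omega|)$, then monotonicity of $C(T)$ already does so. The spectrum need not be rational or continuous.
- For every $\beta>0$, we construct a non-Markov noise with $\log(1/S_N)\le\beta\log^2|\omega|$ at high frequencies, in which (2) holds for all Gaussian signals with a PSD and finite information.

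*Organization:* Section II sets up the model. Section III expresses $I(T)$ through a kernel attached to the noise. Section IV contains the three theorems, and Section V concludes. The two longer proofs are in the appendices.

*Notations:* Logarithms are natural, and $\log^+=\max(\log,0)$; $\hat g(z)=\int g(t)e^{{\rm i}zt}dt$; $f^*(z)=\overline{f(\bar z)}$; $\omega,\xi$ are real frequencies; a dot denotes differentiation in the window length.

## II. Formulation of the Finite-Time Mutual Information

Subsection II-A describes the channel, and Subsection II-B recalls the Markov property.

### A. The Signal and the Noise

The noise $N$ is a real zero-mean stationary Gaussian process, possibly a generalized one such as AWGN. For a real test function $g$, the variable $N(g)=\int gN\,dt$ has variance $\frac1{2\pi}\int|\hat g|^2S_N\,d\omega$. Throughout the paper the noise is *regular*, which means

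$$\int_{\mathbb R}\frac{S_N(\omega)+|\log S_N(\omega)|}{1+\omega^2}\,d\omega<\infty .$$

AWGN is the case $S_N=n_0/2$. The noise has *finite power* if $S_N$ is integrable.

A *signal* $X$ is a real, zero-mean, strictly stationary, mean-square continuous process of power $0<P<\infty$, independent of $N$. *Gaussian* signals are always assumed to have a PSD. A *band-limited* signal is a Gaussian signal whose PSD is bounded and compactly supported.

Let $Y=X+N$. For a bounded open interval $\Delta$, put $Y_\Delta=\{Y(g):g\in C_c^\infty(\Delta)\}$, and define $N_\Delta$ likewise. Set

$$I(T)=I(X;Y_{(0,T)}),\qquad C(T)=I(T)/T,\qquad C(\infty)=\lim_{T\to\infty}C(T).$$

This agrees with the dense-sampling definition of [2] for finite-power noise, and with the Mercer series of [2] for AWGN. A signal has *finite information* if $I(T)<\infty$ for some $T>0$. In AWGN this is automatic, since $I(T)\le PT/n_0$ by [6].

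### B. Markov Noise

We call $N$ *Markov* if, for all $t_1<t_2<t_3<t_4$, the families $N_{(t_1,t_3)}$ and $N_{(t_2,t_4)}$ are conditionally independent given $N_{(t_2,t_3)}$. AWGN is Markov.

Levinson and McKean [10] proved the following for regular finite-power noise. The past and the future are conditionally independent given the germ of $N$ at the present time if and only if $1/S_N$ agrees a.e. with an entire function of exponential type zero. Such a noise is Markov in our sense, because conditional independence survives further conditioning on parts of the past and of the future. Examples are the Ornstein–Uhlenbeck noise and, more generally, the autoregressive noises, for which $1/S_N$ is a positive polynomial.

## III. A Kernel Formula for the Finite-Time Mutual Information

Subsection III-A recalls canonical systems, which replace the Mercer expansion in colored noise. Subsection III-B gives the formula for $I(T)$, and Subsection III-C studies its dependence on $T$.

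### A. The Canonical System

Let $h_1,h_2\ge0$ be locally integrable on $[0,\infty)$. Assume that $h_1+h_2>0$, that $\int_0^sh_1>0$ for $s>0$, and that $\int_0^\infty\sqrt{h_1h_2}=\infty$. Consider

$$\partial_sA=-\tfrac z2h_2B,\qquad \partial_sB=\tfrac z2h_1A,\qquad (A,B)|_{s=0}=(1,0). \tag{3}$$

Let $s(T)$ be the least $s$ with $\int_0^s\sqrt{h_1h_2}=T$, and let $A_T(z),B_T(z)$ be the solution at $s(T)$. We use three results of the Krein–de Branges theory. See [11], [12], and in particular [13, Sec. 2.2] and [14, Theorem 1 and Lemma 2.2].

**(F1)** $A_T$ and $B_T$ are real entire functions of exponential type $T/2$, respectively even and odd. For every $\kappa>0$, the function $E=\sqrt\kappa A_T-{\rm i}B_T/\sqrt\kappa$ has no real zeros, and $|E^*|<|E|$ in the upper half-plane. In particular, all zeros of $A_T$ are real.

**(F2)** The system has a spectral measure $\sigma$ with the following property. For every $T>0$, the closure of $\{\hat g:g\in C_c^\infty(-T/2,T/2)\}$ in $L^2(\sigma/2\pi)$ is a space of entire functions with reproducing kernel

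$$K_T(z,\zeta)=2\,\frac{B_T(z)\overline{A_T(\zeta)}-A_T(z)\overline{B_T(\zeta)}}{z-\bar\zeta}
=\int_0^{s(T)}\Big(h_1A(z)\overline{A(\zeta)}+h_2B(z)\overline{B(\zeta)}\Big)ds. \tag{4}$$

On this space, $\int|f|^2d\sigma=\int|f/E|^2d\omega$ for each $E$ in (F1).

**(F3)** For every regular noise, $S_N\,d\omega$ is the spectral measure of such a system with $h_1+h_2=1$.

For $\Delta=(t_1,t_2)$, let $\mathcal H_\Delta$ be the closure of $\{\hat g:g\in C_c^\infty(\Delta)\}$ in $L^2(S_N\,d\omega/2\pi)$. By translation, its kernel is $K_\Delta(\omega,\xi)=e^{{\rm i}(t_1+t_2)(\omega-\xi)/2}K_{t_2-t_1}(\omega,\xi)$.

### B. Finite-Time Mutual Information Formula

The next lemma is a form of the classical formula of [4].

**Lemma 1 (Determinant formula).** *Let $X$ be Gaussian, let $d\mu=S_X\,d\omega/2\pi$, and let $\Delta$ have length $T$. Put $\tau=\int K_T(\omega,\omega)\,d\mu$. Then*

$$\tfrac12\log(1+\tau)\le I(T)\le\tfrac12\tau. \tag{5}$$

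*If $\tau<\infty$, then $I(T)=\frac12\log\det(1+\mathsf K_\Delta)$, where $\mathsf K_\Delta$ is the operator on $L^2(\mu)$ with kernel $K_\Delta$. As a function of $S_X$, $I(T)$ is nondecreasing, subadditive, and continuous along increasing sequences.*

*Proof:* Take a sequence of real test functions on $\Delta$ that is dense for the norm $(\mathbb E\,Y(g)^2)^{1/2}$. Apply the Gram–Schmidt process to obtain $g_k$ such that the $N(g_k)$ are orthonormal. The $Y(g_k)$ generate $Y_\Delta$, so

$$I(T)=\sup_n\tfrac12\log\det(1+\mathbf M_n),\qquad \mathbf M_n=\Big(\int\hat g_j\overline{\hat g_k}\,d\mu\Big)_{j,k\le n}.$$

The last assertion follows, since $\log\det(1+\cdot)$ is monotone and subadditive on positive matrices.

The $\hat g_k$ form an orthonormal basis of $\mathcal H_\Delta$, so $K_\Delta(\omega,\xi)=\sum_k\hat g_k(\omega)\overline{\hat g_k(\xi)}$ and $\operatorname{tr}\mathbf M_n\uparrow\tau$. Now (5) follows from $1+\operatorname{tr}\mathbf M\le\det(1+\mathbf M)\le e^{\operatorname{tr}\mathbf M}$. The $n$-th partial sum of the kernel has the same nonzero eigenvalues as $\mathbf M_n$. If $\tau<\infty$, it converges to $\mathsf K_\Delta$ in trace norm. ∎

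In particular, band-limited signals have finite information.

### C. Dependence on the Window Length

**Lemma 2 (Window length as parameter).** *(a) Let $T_0\ge0$, and suppose that $C$ is nonincreasing on $(T_0,\infty)$ for every band-limited signal. Then $K_T(\omega,\omega)/T$ is nonincreasing there for every $\omega$. Moreover, there is a positive function $h(T)$, with $h$ and $1/h$ locally bounded on $(T_0,\infty)$, such that $A_T,B_T$ are locally Lipschitz in $T$ and, a.e.,*

$$\dot A_T=-\frac{z}{2h}B_T,\qquad \dot B_T=\frac{zh}{2}A_T. \tag{6}$$

*(b) If $I$ is concave on $(0,\infty)$ for every band-limited signal, then (6) holds on $(0,\infty)$ with constant $h$.*

*Proof:* Replace $S_X$ by $\epsilon S_X$. By Lemma 1,

$$I(T)/\epsilon\to\frac1{4\pi}\int K_T(\omega,\omega)S_X\,d\omega\qquad(\epsilon\to0).$$

The function $K_T(\omega,\omega)$ is even and continuous in $\omega$. Concentrating $S_X$ near $\pm\omega$, we see that it inherits the assumed monotonicity or concavity.

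(a) For $T_0<T<T'$ we obtain

$$0\le K_{T'}(\omega,\omega)-K_T(\omega,\omega)\le(T'-T)K_T(\omega,\omega)/T.$$

As $\omega\to0$, we have $A\to1$ and $B/\omega\to\frac12\int_0^sh_1>0$, uniformly on compact ranges of $s>0$. So on such a range, $A^2$ and $B^2$ are bounded away from zero for some small $\omega\ne0$. By (4) and $h_1+h_2=1$, the function $s(T)$ is locally Lipschitz. Its inverse is Lipschitz as well, and $\sqrt{h_1h_2}\,\dot s=1$ a.e. Put $h=h_1\dot s$. Then $1/h=h_2\dot s$, and (3) becomes (6).

(b) Since $I\ge0$ is concave, $C$ is nonincreasing, and (a) applies. For every $\omega$, the function $\dot K_T(\omega,\omega)=hA_T^2+B_T^2/h$ agrees a.e. with a nonincreasing function. Taking $\omega=0$, we may assume that $h$ is nonincreasing and right-continuous. By (6), as measures in $T$,

$$0\ge d\big(hA_T^2+B_T^2/h\big)=\Big(A_T^2-\frac{B_T^2}{h(T)h(T-)}\Big)dh .$$

Suppose that $T_1$ lies in the support of $dh$. The function $A_{T_1}$ is even, nonconstant and of exponential type, so it has a zero $\omega$. By (F1), $\omega$ is real and $B_{T_1}(\omega)\ne0$. For this $\omega$, the right-hand side is a nonzero positive measure near $T_1$, a contradiction. ∎

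Whenever (6) holds, we put $E_T=\sqrt h\,A_T-{\rm i}B_T/\sqrt h$. Then (4) gives

$$K_T(\omega,\xi)=\frac{\overline{E_T(\omega)}E_T(\xi)-E_T(\omega)\overline{E_T(\xi)}}{{\rm i}(\omega-\xi)},\qquad \dot K_T(\omega,\xi)=\operatorname{Re}\big(E_T(\omega)\overline{E_T(\xi)}\big). \tag{7}$$

**Lemma 3 (Constant coefficient).** *Suppose that a system (3) satisfies (6) with constant $h$ for $T>T_0\ge0$. Then $E_T=e^{-{\rm i}Tz/2}G$ for $T>T_0$, with $G$ entire, and $d\sigma=|G|^{-2}d\omega$. If $S_N=|G|^{-2}$ is the PSD of a regular noise, then:*

*(a) If $T_0=0$, then $G$ has exponential type zero and $N$ is Markov.*

*(b) If $C$, with values in $[0,\infty]$, is nonincreasing for every Gaussian signal, then $C(\infty)=C_{\rm av}$ for every Gaussian signal with finite information.*

*Proof:* By (6), $\dot E_T=-\frac{{\rm i}z}2E_T$, which gives $G$. Polarize the norm identity in (F2), and apply it to a test function $g$ and its translates. The finite measures $|\hat g|^2d\sigma$ and $|\hat g|^2|G|^{-2}d\omega$ then have the same Fourier transform, so $d\sigma=|G|^{-2}d\omega$. For $t_2-t_1>T_0$, (7) gives

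$$K_{(t_1,t_2)}(\omega,\xi)=\frac{e^{{\rm i}t_2(\omega-\xi)}\overline{G(\omega)}G(\xi)-e^{{\rm i}t_1(\omega-\xi)}G(\omega)\overline{G(\xi)}}{{\rm i}(\omega-\xi)}. \tag{8}$$

(a) The type of $G=e^{{\rm i}Tz/2}E_T$ is at most $T$ for every $T>0$. By (8),

$$K_{(t_1,t_4)}-K_{(t_1,t_3)}=K_{(t_2,t_4)}-K_{(t_2,t_3)}.$$

Reproducing kernels are the kernels of the orthogonal projections. Hence $\mathcal H_{(t_2,t_4)}\ominus\mathcal H_{(t_2,t_3)}$ is orthogonal to $\mathcal H_{(t_1,t_3)}$. For a Gaussian process, this is the Markov property.

(b) First let $X$ be band-limited, and fix $T_1>T_0$. By (8),

$$K_{(-T_1,T)}(\omega,\xi)=K_{(-T_1,0)}(\omega,\xi)+\overline{G(\omega)}G(\xi)\int_0^Te^{{\rm i}t(\omega-\xi)}dt.$$

The nonzero eigenvalues $\lambda_k$ of the last term on $L^2(\mu)$ are the Mercer eigenvalues on $[0,T]$ for the PSD $S=S_X/S_N$. With $I_0(T)=\frac12\sum\log(1+\lambda_k)$, we get

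$$I_0(T)\le I(T+T_1)\le I_0(T)+I(T_1).$$

For bounded integrable $S$, the Kac–Murdock–Szegő theorem [15] states that $I_0(T)/T\to\frac1{4\pi}\int\log(1+S)\,d\omega$. This proves the claim for band-limited signals.

In general, let $S_R$ equal $\min(S_X,R)$ on $[-R,R]$ and zero elsewhere, and let $C_R$ be its rate. Use subadditivity, and then apply monotonicity and (5) to $S_X-S_R$. For $T\ge1$ this gives

$$C_R(T)\le C(T)\le C_R(T)+\frac1{4\pi}\int K_1(\omega,\omega)(S_X-S_R)\,d\omega.$$

Since $I$ is nondecreasing and $C$ is nonincreasing, finite information implies $I(1)<\infty$. By (5), $K_1(\omega,\omega)S_X$ is integrable. Let $T\to\infty$ and then $R\to\infty$. ∎

## IV. Proof and Characterization of the Monotone Exceed-Average Phenomenon

We first establish the phenomenon in Markov noise. We then give the converse and its sharpness, and finally comment on the relation to capacity.

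### A. The Phenomenon in Markov Noise

**Theorem 1 (All signals, all powers, all windows).** *Let $N$ be Markov, and let $X$ be a signal with finite information.*

1. *$I$ is finite and concave on $(0,\infty)$, so $C$ is nonincreasing.*
2. *If $N$ is white or has finite power, then (2) holds.*
3. *If $X$ is Gaussian, then $C(\infty)=C_{\rm av}$.*

*Proof:* 1) We use the standard submodularity argument. For $T,\delta>0$, let $U=Y_{(0,T+\delta)}$, $V=Y_{(\delta,T+2\delta)}$ and $W=Y_{(\delta,T+\delta)}$. The Markov property gives $I(U;V\mid X,W)=0$. Since $W$ is contained in $U$,

$$I(X;V\mid U)\le I(X,U;V\mid W)=I(X;V\mid W).$$

Also $W$ is contained in $V$, and a partition of unity shows that $(U,V)$ generates $Y_{(0,T+2\delta)}$. Adding $I(X;U)+I(X;W)$ to both sides and using stationarity, we obtain

$$I(T+2\delta)+I(T)\le2I(T+\delta)$$

in $[0,\infty]$. Since $I$ is nondecreasing and finite somewhere, it is finite everywhere and concave.

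2) Suppose that $C(T)=C(T')$ for some $T<T'$. Concavity and $I\ge0$ force $I(t)=tC(T)$ on $(0,T]$. For finite-power noise this is impossible, because $I(t)\ge I(X(0);Y(0))>0$ for all $t>0$.

For AWGN, take instead $U=Y_{(0,T/2)}$ and $V=Y_{(T/2,T)}$. They generate $Y_{(0,T)}$ and are independent given $X$. Hence $I(U;V)=2I(T/2)-I(T)=0$. So $U$ and $V$ are uncorrelated, and the autocorrelation of $X$ vanishes on $(0,T)$. By continuity $P=0$, a contradiction.

3) By part 1 and Lemma 2(b), $h$ is constant. Apply Lemma 3(b). ∎

*Remark 1:* Theorem 1 gives Theorem 2 of [2] for every $P$. It also covers the sinc-correlated signal in exponentially correlated noise, which [2] treats numerically.

*Remark 2:* For a Gaussian signal in AWGN, the excess can be bounded explicitly. The function $I(T)-TC_{\rm av}$ is concave and positive on $(0,\infty)$, hence nondecreasing. By (5),

$$I(T)-TC_{\rm av}\ge\max_{0\le t\le T}\Big[\tfrac12\log(1+2Pt/n_0)-tC_{\rm av}\Big].$$

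With $\gamma=n_0C_{\rm av}/P\in(0,1)$, the right-hand side equals $\frac12(\gamma-1-\log\gamma)$ once $T\ge\frac{n_0}{2P}(\gamma^{-1}-1)$.

### B. The Converse and Its Sharpness

**Theorem 2 (Monotonicity forces Markov noise).** *For a regular noise, consider the following statements.*

*(a) $N$ is Markov.*

*(b) $I$ is concave for every signal with finite information.*

*(c) $I$ is concave for every band-limited signal.*

*(d) $C$ is nonincreasing for every band-limited signal.*

*Then (a), (b) and (c) are equivalent. They imply (d), and they imply that $1/S_N$ agrees a.e. with an entire function of exponential type zero. If*

$$\log^+\frac1{S_N(\omega)}=o(\log^2|\omega|)\qquad(|\omega|\to\infty), \tag{9}$$

*then all four statements are equivalent.*

*Proof:* See Appendix A. ∎

**Corollary 1 (At most polynomial decay).** *Let $N$ be regular, with $S_N(\omega)\ge|\omega|^{-k}$ for some $k$ and all large $|\omega|$. Then (2) holds for every signal with finite information if and only if $1/S_N$ is a.e. a polynomial, that is, $N$ is white or autoregressive.*

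*Proof:* By the Phragmén–Lindelöf principle, an entire function of exponential type zero with polynomial growth on $\mathbb R$ is a polynomial. So necessity follows from Theorem 2. Conversely, regularity excludes real zeros of a polynomial $1/S_N$. Thus $N$ is white or a finite-power Markov noise, and Theorem 1 applies. ∎

*Remark 3:* Consider AWGN plus an independent nonzero finite-power Gaussian noise with a PSD, or the PSD $(1+\omega^2)^{-k}$ with nonintegral $k>0$. In both cases, some band-limited signal has $C(T)<C(T')$ for some $T<T'$.

Appendix A shows more when (9) holds and $1/S_N$ does not agree a.e. with an entire function. Then such pairs occur with $T$ arbitrarily large, for signals that may depend on $T$.

**Theorem 3 (Condition (9) is sharp).** *For every $\beta>0$ there is a regular finite-power noise with the following properties:*

1. *$S_N(\omega)\ge\exp(-\beta\log^2|\omega|)$ for all large $|\omega|$.*
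2. *$N$ is not Markov.*
3. *Every Gaussian signal with finite information satisfies (2), with $C(\infty)=C_{\rm av}$.*

*Proof:* See Appendix B. ∎

### C. Relation to the Shannon–Hartley Theorem

For Gaussian signals in the settings of Theorems 1 and 3, the excess $I(T)-TC_{\rm av}$ is $o(T)$. Chaining many short windows therefore yields the long-run rate $C_{\rm av}$ and no more. This confirms the expectation of [2] for these noises.

## V. Conclusions

We strengthened the exceed-average inequality to strict monotonicity of the rate, for all stationary finite-power signals with finite information in white or finite-power Markov noise. Among regular Gaussian noises satisfying (9), monotonicity for all signals is equivalent to the Markov property. Condition (9) cannot be relaxed to any positive multiple of $\log^2|\omega|$.

Our converse concerns monotonicity, and does not characterize the weaker inequality $C(T)>C_{\rm av}$. We also do not know whether the noises of Theorem 3 give a decreasing rate for all non-Gaussian signals.

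## Appendix A: Proof of Theorem 2

Theorem 1 gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate. Lemmas 2(b) and 3 show that (c) implies (a), and also that $1/S_N=GG^*$ with $G$ of type zero.

Now assume (9), and let $C$ be nonincreasing on $(T_0,\infty)$ for every band-limited signal. We prove that the function $h$ of Lemma 2(a) is a.e. constant. By Lemma 3, this gives (d)⇒(a) when $T_0=0$, and the last part of Remark 3 in general.

Fix $T_0<T_1<T_2$. All estimates below are uniform over almost every $T\in[T_1,T_2]$.

**Step 1: A monotone phase.** By (F1), $\Theta=E_T^*/E_T$ is analytic on the closed upper half-plane, where $|\Theta|\le1$. On the real line write $E_T=|E_T|e^{-{\rm i}\psi/2}$, with $\psi$ smooth and odd. Then $\Theta=e^{{\rm i}\psi}$, and (7) gives

$$K_T(\omega,\omega)=|E_T(\omega)|^2\psi'(\omega),\qquad \dot K_T(\omega,\omega)=|E_T(\omega)|^2.$$

Since $K_T(\omega,\omega)/T$ is nonincreasing, for a.e. $T$ we have $\psi'\ge T$ at all rational $\omega$, and hence everywhere. Thus

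$$\eta(\omega):=\psi(\omega)-T\omega$$

is odd and nondecreasing.

**Step 2: The phase grows slowly.** We claim that

$$\eta(R)=o(\log R)\qquad(R\to\infty). \tag{10}$$

Let $\mathcal P_y[f]=\frac1\pi\int\frac{y\,f(\omega)}{\omega^2+y^2}d\omega$ and $\Lambda(y)=\mathcal P_y[\log^+(1/S_N)]$. By (9) and regularity, $\Lambda(y)=o(\log^2y)$.

For $g\in C_c^\infty(-t/2,t/2)$, the function $f=e^{{\rm i}tz/2}\hat g$ is bounded in the upper half-plane. Subharmonicity and Jensen's inequality give

$$\log|f({\rm i}y)|^2\le\mathcal P_y[\log|f|^2]\le\Lambda(y)+\log\Big(\frac1{\pi y}\int|\hat g|^2S_N\,d\omega\Big).$$

Hence $K_t({\rm i}y,{\rm i}y)\le\frac2ye^{ty+\Lambda(y)}$ for every $t>0$.

By (3), $A_t({\rm i}y)$ and $B_t({\rm i}y)/{\rm i}$ are positive and nondecreasing in $t$. So (4) gives $K_{T+1/y}({\rm i}y,{\rm i}y)\ge A_T({\rm i}y)^2\int_T^{T+1/y}h\,dt$. Since $h$ is bounded below on $[T_1,T_2+1]$, we obtain

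$$2\log A_T({\rm i}y)\le Ty+\Lambda(y)+O(1)\qquad(y\ge1). \tag{11}$$

On the other hand, $\sqrt h\,A_T=|E_T|\cos(\psi/2)$ on $\mathbb R$. The number $n(\omega)$ of zeros of $A_T$ in $(0,\omega]$ therefore satisfies

$$n(\omega)\ge\frac{T\omega+\eta(\omega)}{2\pi}-\frac12.$$

Hadamard's theorem gives $A_T(z)=\prod_k(1-z^2/\omega_k^2)$, where the $\omega_k$ are the positive zeros. Thus, for $y\ge1$,

$$2\log A_T({\rm i}y)=\int_0^\infty\frac{4y^2\,n(\omega)}{\omega(\omega^2+y^2)}d\omega\ \ge\ Ty-\frac{2T}\pi-\log(1+y^2)+\frac{\eta(\sqrt y)\log y}{2\pi}.$$

Here we discarded $\omega<1$, and kept only $\sqrt y\le\omega\le y$ in the term containing $\eta$. Comparison with (11) proves (10).

**Step 3: Decay on the imaginary axis.** Let $\Phi=-{\rm i}\Theta'-T\Theta$. On the real line, $\Phi=\eta'\Theta$, so $|\Phi|=\eta'$ by Step 1. For $y>0$ put

$$r(z)=\frac{z}{(z-{\rm i}y)(z+{\rm i}y)^2}.$$

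We have $\Phi r=\Theta({\rm i}r'-Tr)-{\rm i}(\Theta r)'$, and $\Theta$ is bounded. So the integral of $\Phi r$ over a large upper semicircle tends to zero. The residue theorem gives $\int_{\mathbb R}\Phi r\,d\omega=\frac\pi{2y}\Phi({\rm i}y)$, and hence

$$|\Phi({\rm i}y)|\le\frac4\pi\int_0^\infty\frac{y\,\omega}{(\omega^2+y^2)^{3/2}}\,d\eta(\omega). \tag{12}$$

By (10),

$$M(R):=\int_0^\infty\min(1,R^2/\omega^2)\,d\eta=2R^2\int_R^\infty\frac{\eta(\omega)}{\omega^3}d\omega=o(\log R).$$

The integrand in (12) is at most $y^{-1}\min(1,y^2/\omega^2)$. Its integral over $0<y<R$ equals $1-\omega/\sqrt{\omega^2+R^2}$, which is at most $\min(1,R^2/\omega^2)$. Therefore

$$|\Phi({\rm i}y)|\le\frac{4M(y)}{\pi y}\to0,\qquad\int_0^R|\Phi({\rm i}y)|\,dy\le\frac4\pi M(R).$$

The function $u_T(y)=\Theta({\rm i}y)$ satisfies $|u_T|\le1$ and $\partial_yu_T+Tu_T=-\Phi({\rm i}y)$. Solving this equation from $y/2$ and from $0$, respectively, gives

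$$|u_T(y)|\le e^{-Ty/2}+\frac1T\sup_{v\ge y/2}|\Phi({\rm i}v)|\to0,\qquad\int_0^R|u_T|\,dy\le\frac{1+4M(R)/\pi}{T}=o(\log R). \tag{13}$$

**Step 4: The coefficient is constant.** Integrate the second estimate in (13) over $T$. Since $\int_1^Rdy/y=\log R$, there is a sequence $y_n\to\infty$ with

$$y_n\int_{T_1}^{T_2}|u_T(y_n)|\,dT\to0. \tag{14}$$

Let $m=B_T({\rm i}y)/({\rm i}A_T({\rm i}y))>0$. Then $u_T(y)=(h-m)/(h+m)$, and (6) gives

$$\partial_T\log m=\frac y2\Big(\frac hm-\frac mh\Big)=\frac{2y\,u_T(y)}{1-u_T(y)^2}.$$

Take $y=y_n$. By (13) and (14), the total variation of $\log m$ on $[T_1,T_2]$ tends to zero. By (13), $\log h-\log m\to0$ uniformly outside a null set. Hence $h$ is a.e. constant on $[T_1,T_2]$. The interval was arbitrary, so the proof is complete. ∎

## Appendix B: Proof of Theorem 3

**Step 1: The noise.** Choose $q$ with $\log q>1/\beta$, and put

$$G(z)=\prod_{k\ge0}(1-{\rm i}zq^{-k}).$$

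This function has order zero, and $\log|G(\omega)|^2\sim\log^2|\omega|/\log q$. The noise with PSD $|G|^{-2}$ is regular and has finite power. It is Markov by [10].

By Theorem 1 and Lemmas 2(b) and 3, its system has constant $h$ and $E_T=e^{-{\rm i}Tz/2}\tilde G$. Here $\tilde G$ has type zero and no zeros in the closed upper half-plane. Also $\tilde G\tilde G^*=GG^*$ and $\tilde G(0)=\sqrt h>0$. Hadamard's theorem gives $\tilde G=G$ and $h=1$.

Keep this system up to $T=1$, and continue it by (6) with

$$h(T)=\min(T,2)^{2\epsilon}\quad(T\ge1),\qquad\epsilon=\frac1{1100(q+1)}.$$

For the new system,

$$\dot E_T=-\tfrac{{\rm i}z}2E_T+aE_T^*, \tag{15}$$

where $a(T)=\epsilon/T$ on $(1,2)$ and $a=0$ elsewhere. Consequently, $|G|/2\le|E_T|\le2|G|$ on $\mathbb R$.

By Lemma 3, the new spectral measure has density $S_N:=|E_2|^{-2}$. This defines a regular finite-power noise with property 1. If it were Markov, Theorem 1 and Lemma 2(b) would make $K_T(0,0)$ affine in $T$. But $\dot K_T(0,0)=h(T)$ is not constant. This proves property 2.

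For $T\le1$, (7) gives

$$K_T(\omega,\omega)=|G(\omega)|^2\big(T+\theta(\omega)\big),\qquad\theta(\omega)=\sum_{k\ge0}\frac{2q^k}{\omega^2+q^{2k}}\ge\frac{\rho(\omega)}q, \tag{16}$$

where $\rho(\omega)=1/(1+|\omega|)$. For the inequality, keep only the first term with $q^k\ge|\omega|$.

**Step 2: Derivatives of $I$.** We use the standard resolvent calculus for kernels of the form (7); see [16]. Let $X$ be band-limited, and work in $L^2(\mu)$ with $d\mu=S_X\,d\omega/2\pi$. Let $\mathsf K$ be the operator with the real symmetric kernel $K_T$. Write $E=E_T$, and put

$$\mathsf Q=(1+\mathsf K)^{-1},\qquad F=\mathsf QE,\qquad p=\int F\bar E\,d\mu,\qquad c=\int FE\,d\mu.$$

Both $E$ and $F$ satisfy $f(-\omega)=\overline{f(\omega)}$, so $p$ and $c$ are real. Let $\Omega$ be multiplication by $\omega$. By (7),

$$\dot{\mathsf K}F=\tfrac12(pE+c\bar E),\qquad(\Omega\mathsf K-\mathsf K\Omega)F={\rm i}(pE-c\bar E).$$

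Since $E=(1+\mathsf K)F$ and $\mathsf Q\bar E=\bar F$, the second identity gives $\mathsf Q\Omega E=\Omega F+{\rm i}(pF-c\bar F)$. Insert this and (15) into $\dot F=\mathsf Q\dot E-\mathsf Q\dot{\mathsf K}F$. The result is

$$\dot F=-\tfrac{{\rm i}\omega}2F+(a-c)\bar F. \tag{17}$$

This holds pointwise on the support of $\mu$, for the continuous version $F=E-\mathsf KF$.

Lemma 1 gives $2\dot I=\operatorname{tr}(\mathsf Q\dot{\mathsf K})=p$. Equations (15) and (17) give $\dot p=2ac-c^2$. So the continuous function $J=2I-Tp$ satisfies

$$\dot C=-\frac{J}{2T^2},\qquad\dot J=Tc^2-2Tac. \tag{18}$$

Put $\nu=\int|G|^2\theta\,d\mu>0$. Since $p$ is bounded near $T=0$, (5) and (16) give $J(0+)\ge\log(1+\nu)$.

**Step 3: A lower bound on $J$.** We claim that

$$J(T)\ge\tfrac12\log(1+\nu)\qquad(T>0). \tag{19}$$

By (18), $J$ is nondecreasing on $(0,1]$ and on $[2,\infty)$. So we may assume $1\le T\le2$. Then

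$$J(T)\ge\log(1+\nu)+D-2\epsilon|Z|,\qquad D=\int_0^Tt\,c(t)^2dt,\quad Z=\int_1^Tc(t)\,dt.$$

By the Cauchy–Schwarz inequality, $|Z|\le\sqrt D$. Hence $D-2\epsilon|Z|\ge-\epsilon^2$ always, and (19) holds if $D\ge1$.

Assume $D<1$. Then $\int_{1/2}^T|a-c|\,dt\le\epsilon+\sqrt{\log4}\le2$. By (17) and Grönwall's inequality,

$$F_{\max}(\omega)^2:=\sup_{1\le t\le T}|F_t(\omega)|^2\le2e^4\int_{1/2}^1|F_t(\omega)|^2dt.$$

The operator $\mathsf L=1-\mathsf Q$ satisfies $0\le\mathsf L\le\mathsf K$ and $\dot{\mathsf L}=\mathsf Q\dot{\mathsf K}\mathsf Q$. Thus $\operatorname{tr}(\rho\dot{\mathsf L})=\int\rho|F|^2d\mu$. Integrating over $1/2\le t\le1$ and using (16), we get

$$\int\rho F_{\max}^2\,d\mu\le2e^4\int\rho(\omega)K_1(\omega,\omega)\,d\mu\le2e^4(q+1)\nu. \tag{20}$$

Next, (15) and (17) give

$$\partial_t(FE)=-{\rm i}\omega FE+(a-c)\bar FE+aF\bar E.$$

Integrating over $[1,T]$ shows that $|\omega|\,\big|\int_1^TFE\,dt\big|\le5\sup_{1\le t\le T}|FE|$. Adding the trivial bound for the integral, and using $|E|\le2|G|$, we obtain

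$$\Big|\int_1^TFE\,dt\Big|\le12\rho\,|G|\,F_{\max}.$$

By (16), $\int\rho|G|^2d\mu\le q\nu$. Together with (20) and the Cauchy–Schwarz inequality, this gives

$$|Z|\le12\sqrt2\,e^2(q+1)\nu\le126(q+1)\nu.$$

Hence $2\epsilon|Z|\le\nu/4$. Combining the two lower bounds,

$$D-2\epsilon|Z|\ge-\min(\epsilon^2,\nu/4)\ge-\tfrac12\log(1+\nu),$$

which proves (19).

**Step 4: General Gaussian signals.** By (18) and (19), for $T<T'$,

$$C(T)\ge C(T')+\frac14\Big(\frac1T-\frac1{T'}\Big)\log(1+\nu).$$

For an arbitrary Gaussian signal, apply this to the truncations $S_R\uparrow S_X$. By Lemma 1 and monotone convergence, the inequality passes to the limit in $[0,\infty]$. So $C$ is nonincreasing for every Gaussian signal. If the signal has finite information, then $C$ is finite everywhere and strictly decreasing, and Lemma 3(b) with $T_0=2$ gives $C(\infty)=C_{\rm av}$. This proves property 3. ∎
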